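# A Short Proof that Testing for Irrelevance Gives Efficient Probability Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a procedure of Grove and Koller for estimating a probability when some of the available information may be irrelevant. The procedure uses a $\chi^2$ test to decide whether to pool several samples, and then computes its estimate from the same data. Grove and Koller state that the estimate is asymptotically unbiased and has the best possible asymptotic variance, whether or not pooling is appropriate. They omit the proofs because of their length. We give a short, self-contained proof of both theorems under the original hypotheses. Its only tail estimate comes from Markov's inequality and rounding to integers. The argument also gives a rate for the bias and extends to a wider range of significance levels.

## 1 INTRODUCTION

This paper is about whether an agent can safely use one set of observations twice: first to decide which observations matter, and then to estimate a probability from them. As an example, take an agent that must choose between a ferry and a longer route by road. It is Tuesday, and the agent needs the probability that the ferry is cancelled. If the day of the week makes no difference, it should consult all its records. Otherwise it should consult only those for Tuesdays. Not knowing which case holds, it tests the records for differences between days and acts on the result.

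This is the procedure of [Grove and Koller, 1991]. Their main result, stated as two theorems, is that the agent asymptotically does as well as if it had been told which case holds. The obstacle to proving this is that the test and the estimate are dependent. An unusual run of Tuesdays can make the test reject pooling at exactly the time when the Tuesday records are misleading.

We avoid analyzing this dependence. With $N$ observations, the variances in question have order at least $1/N$ (unless they are zero), and all the estimates lie in $[0,1]$. An event of probability $o(1/N)$ can therefore be ignored, however the estimate behaves on it. We show that a wrong decision is such an event, using one inequality for both kinds of error.

Section 2 fixes the model, and Section 3 contains the theorems and their entire proof. Section 4 gives some extensions. Earlier work, including the sources of the standard devices we use, is discussed in Section 5.

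## 2 THE UNDERLYING MODEL

### 2.1 CLASSES AND DATA

The agent wants the probability of an event $E$ given information $I_1$. Varying one attribute of $I_1$ produces disjoint classes $I_1,\dots,I_k$, where $k\ge2$. Write $p_i=\Pr(E\mid I_i)$.

There are $N_i$ observations in class $i$. Each is a *success*, meaning that $E$ holds, with probability $p_i$, and all observations are independent. Let $\hat p_i$ be the fraction of successes in class $i$, and put

$$N=\sum_i N_i,\qquad \hat p=\frac1N\sum_i N_i\hat p_i .$$

The counts $N_i$ are treated as given. Random counts are covered in Section 4.

### 2.2 LARGE SAMPLES

We hold $k$ and $p_1,\dots,p_k\in[0,1]$ fixed and let $N\to\infty$. As in footnote 6 of [Grove and Koller, 1991], we assume that for some fixed $c>0$,

$$N_i\ge N^c\quad\text{for all } i.$$

The classes may thus have very different sizes.[^1] All asymptotic bounds below are uniform over counts satisfying this condition. Logarithms are natural.

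[^1]: That footnote is attached to the first theorem, but the second also needs a growth condition. Take $k=2$, $N_1=1$ and $p_1\ne p_2\in(0,1)$. The statistic $X^2$ of Section 3 is then bounded in probability while its threshold diverges, so the mean of the estimate tends to $p_2$.

## 3 THE ESTIMATION PROBLEM

Fix $d>1$ and let $\alpha=N^{-d}$. Let $c_\alpha$ be the number that a $\chi^2$ variable with $k-1$ degrees of freedom exceeds with probability $\alpha$. The test statistic and the resulting estimate of $p_1$ are

$$X^2=\frac{\sum_i N_i(\hat p_i-\hat p)^2}{\hat p(1-\hat p)},
\qquad
T=\begin{cases}\hat p&\text{if }X^2<c_\alpha,\\ \hat p_1&\text{otherwise.}\end{cases}$$

If $\hat p\in\{0,1\}$ we set $X^2=0$. This convention does not affect $T$, since then $\hat p_1=\hat p$. Let $\mu$ and $\sigma^2$ be the mean and variance of $T$. The following are the theorems of Grove and Koller, with their numbering and with error terms supplied.

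**Theorem 3.1:** *Suppose that $p_1=\dots=p_k=p$. Then*

$$\mu=p+o(1/N),\qquad \sigma^2=\frac{p(1-p)}{N}+o(1/N).$$

*No unbiased estimate of $p$ has variance below $p(1-p)/N$, even in the model where the $p_i$ are known to be equal.*

**Theorem 3.2:** *Suppose that the $p_i$ are not all equal. Then*

$$\mu=p_1+o(1/N),\qquad \sigma^2=\frac{p_1(1-p_1)}{N_1}+o(1/N).$$

*No unbiased estimate of $p_1$ has variance below $p_1(1-p_1)/N_1$, in the model where $p_1$ varies freely of the other probabilities.*

The original statements are written as $\sigma^2\to p(1-p)/N$ and $\sigma^2\to p_1(1-p_1)/N_1$. Since $N_1\le N$, the formulas above give these in the strong sense: the ratio of the two sides tends to 1 whenever the right side is nonzero.

We first bound the total sampling error

$$R=\sum_i N_i(\hat p_i-p_i)^2 .$$

**Lemma 3.3:** *Fix $a>0$ and $v>0$, with $v\ge p_i(1-p_i)$ for all $i$. Then*

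$$\Pr(R>2av\log N)=O\big(N^{-a}(\log N)^k\big).$$

**Proof:** Put $L=\lfloor 2a\log N\rfloor-k$ and $\epsilon=\sqrt{L/(vN^c)}$. Take $N$ large enough that $L\ge1$ and $\epsilon L\le1$.

The variable $Z_i=(\hat p_i-p_i)\sqrt{N_i/v}$ is a sum of $N_i$ independent terms $Y$, each with $\mathbb EY=0$, $\mathbb EY^2\le1/N_i$ and $|Y|\le1/\sqrt{vN^c}$. If $t^2\le L$ then $|tY|\le\epsilon\le1$. Since $e^x\le1+x+(1+|x|)x^2/2$ for $|x|\le1$, we get

$$\mathbb E e^{tZ_i}\le\Big(1+\frac{(1+\epsilon)t^2}{2N_i}\Big)^{N_i}\le e^{(1+\epsilon)t^2/2}\le2e^{t^2/2}.$$

Markov's inequality, with $t=\pm\sqrt m$, now gives

$$\Pr(Z_i^2\ge m)\le4e^{-m/2}\qquad(0\le m\le L).$$

Suppose that $\sum_iZ_i^2=R/v$ exceeds $2a\log N$. Rounding each term down loses less than $k$ in total, so there are integers $m_i$ with $0\le m_i\le Z_i^2$ and $\sum_i m_i=L$. There are at most $(L+1)^k$ possible lists $(m_1,\dots,m_k)$. For each list, independence bounds the probability that $Z_i^2\ge m_i$ for all $i$ by $4^ke^{-L/2}$. The total is at most $(4L+4)^ke^{-L/2}$, which has the stated order. ∎

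Call the decision *wrong* if the procedure pools when the $p_i$ are not all equal, or fails to pool when they are. A small value of $R$ rules out both mistakes.

**Lemma 3.4:** *The probability $\eta$ of a wrong decision is $o(1/N)$.*

**Proof:** The $\chi^2$ density $f(x)$ is proportional to $x^{(k-3)/2}e^{-x/2}$, so l'Hôpital's rule gives $\int_x^\infty f\sim2f(x)$ as $x\to\infty$. Taking logarithms at $x=c_\alpha$, we find

$$c_\alpha=(2d+o(1))\log N. \tag{1}$$

Fix $a$ with $1<a<d$. By Lemma 3.3, it suffices to choose an admissible $v$ for which $R\le2av\log N$ forces the right decision when $N$ is large.

*Equal probabilities.* If $p\in\{0,1\}$, then $X^2=0$ almost surely and the procedure pools. Otherwise take $v=p(1-p)$. Expanding squares gives

$$R=\sum_iN_i(\hat p_i-\hat p)^2+N(\hat p-p)^2. \tag{2}$$

If $R\le2av\log N$, both terms on the right obey this bound. The first is the numerator of $X^2$. The bound on the second gives $\hat p=p+o(1)$, so the denominator of $X^2$ is $v+o(1)$. Hence $X^2\le(2a+o(1))\log N<c_\alpha$, and the procedure pools.

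*Unequal probabilities.* Let $\delta=|p_i-p_j|>0$ and take $v=1$. If $R\le2a\log N$, then for large $N$ every class $l$ satisfies

$$|\hat p_l-p_l|\le\sqrt{2aN^{-c}\log N}\le\delta/4 .$$

Thus $|\hat p_i-\hat p_j|\ge\delta/2$. It follows that $0<\hat p<1$, and that one of $\hat p_i,\hat p_j$ is at least $\delta/4$ away from $\hat p$. Hence $X^2\ge N^c\delta^2/16>c_\alpha$, and the procedure does not pool. ∎

**Proof of Theorems 3.1 and 3.2:** Let $(S,n)$ be $(\hat p,N)$ in the first theorem and $(\hat p_1,N_1)$ in the second. In either case $S$ is the success rate of $n$ independent trials with success probability $p_1$. It has mean $p_1$ and variance $p_1(1-p_1)/n$.

We have $T=S$ unless the decision is wrong. Also, $T$, $S$, $(T-p_1)^2$ and $(S-p_1)^2$ all lie in $[0,1]$. Therefore

$$|\mu-p_1|\le\eta,\qquad \Big|\mathbb E(T-p_1)^2-\frac{p_1(1-p_1)}n\Big|\le\eta .$$

Since $\sigma^2=\mathbb E(T-p_1)^2-(\mu-p_1)^2$, Lemma 3.4 gives the formulas for $\mu$ and $\sigma^2$.

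The optimality statements are the Cramér–Rao bound [Cramér, 1946], whose proof we recall. There is nothing to show if $p_1\in\{0,1\}$. Otherwise let the success probability $\theta$ of the $n$ trials vary near $p_1$, keeping the law of any other observations fixed. The probability of a data set is $\theta^{nS}(1-\theta)^{n-nS}$ times a factor free of $\theta$. If $U$ is unbiased, differentiating the finite sum $\mathbb E_\theta U=\theta$ at $p_1$ gives

$$\frac{n\,\mathbb E[U(S-p_1)]}{p_1(1-p_1)}=1 .$$

That is, $\operatorname{Cov}(U,S)=\operatorname{Var}S$. So $\operatorname{Var}U-\operatorname{Var}S=\operatorname{Var}(U-S)\ge0$. ∎

## 4 JUSTIFICATION AND EXTENSIONS

Two familiar substitutes for Lemma 3.3 would not suffice in this argument. When the probabilities are equal, the limiting $\chi^2$ law of $X^2$ shows that $\eta\to0$, but gives no rate. The usual quadratic inequality of [Hoeffding, 1963] gives a rate, but it amounts to taking $v=1/4$. We would then need $1<a<4p(1-p)d$, which is impossible for $p$ near 0 or 1. Keeping the true variance in Lemma 3.3 is what covers every $p$ and every $d>1$.

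The proof also has several consequences beyond the two theorems.

- **Mistaken pooling is very rare.** The unequal case of Lemma 3.4 did not use $a<d$. So for any fixed $d>0$, the chance of pooling unequal classes decreases faster than every power of $N$. In particular, Theorem 3.2 holds for all $d>0$.

- **The condition $d>1$ can be relaxed to $d>1-c$.** This allows $\alpha=1/N$, for example. Note that $c<1$, since $k\ge2$, so only the equal case with $0<p<1$ needs attention. Choose $a$ with $1-c<a<d$. The proof of Lemma 3.4 gives $\eta=O(N^{-a}(\log N)^k)$. By (2), $(\hat p_1-\hat p)^2\le R/N^c$. Lemma 3.3, with exponent 2 and $v=1/4$, shows that $R\le\log N$ except with probability $o(1/N)$. Hence
  $$\mathbb E(T-\hat p)^2\le\eta N^{-c}\log N+o(1/N)=o(1/N).$$
  The means of $T$ and $\hat p$ therefore differ by $o(N^{-1/2})$, and so do their standard deviations. We again obtain $\mu\to p$ and $\sigma^2=p(1-p)/N+o(1/N)$.

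- **The counts may be random.** Suppose that there are $M$ independent, identically distributed records, each falling in class $i$ with probability $\pi_i>0$. Give $T$ any value in $[0,1]$ if a class is empty. Hoeffding's inequality gives
  $$\Pr\big(|N_i-M\pi_i|>M^{2/3}\big)\le2e^{-2M^{1/3}}=o(1/M).$$
  Outside these events, $N_i\sim M\pi_i$ and the growth condition holds with $c=1/2$ for large $M$. Our bounds on the mean and mean squared error apply conditionally on the counts, and uniformly, so we may average them. This gives $\mu=p_1+o(1/M)$ and $\sigma^2=p_1(1-p_1)/(M\pi)+o(1/M)$. Here $\pi=\sum_i\pi_i$ if the $p_i$ are equal, and $\pi=\pi_1$ otherwise.

## 5 COMPARISON TO OTHER WORK

The procedure and both theorems are due to [Grove and Koller, 1991]. That paper does not include its proofs, and we know of no later published proof. A line-by-line comparison is therefore not possible, and we compare our argument with the available methods instead.

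Estimation after a preliminary test goes back to [Bancroft, 1944; Mosteller, 1948]. The pooling of two binomial samples is studied in [Ahmed, 1991; Martín and Pardo, 2012]. For several samples, [Ali and Saleh, 1991] compare preliminary test and Stein-rule estimates by their asymptotic distributional risk. The theorems here concern the variance of the estimate itself, which a limiting distribution does not determine.

The closest idea to our final step is Lemma 1 of [Pötscher, 1991]: if a model is selected consistently, the resulting estimate has the same limiting distribution as when the right model is known. We use the same comparison, with an error probability small enough to carry over the variance as well. Results of this kind hold for fixed parameters. As [Leeb and Pötscher, 2008] emphasize, they do not guarantee good performance uniformly in the parameters. See also [Wang and Lin, 2026] on pooling populations that are close but unequal. The same caution applies to Theorems 3.1 and 3.2.

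Lemma 3.3 is a moderate deviation bound, and its ingredients are standard. Its first half is the exponential moment method of Bernstein and of [Chernoff, 1952]. Its second half is a discretization and union bound in the spirit of the method of types [Csiszár, 1998]. Counting the possible samples, as that method does, would cost a power of $N$. Counting rounded squared errors costs only a power of $\log N$.

Much finer approximations for $\chi^2$-type statistics are known [Kallenberg, 1985; Fang et al., 2021]. They take considerably more work, and their precision is not needed here. Another route starts from the bound in [Agrawal, 2020] on the moment generating function of the empirical relative entropy. One would establish that bound (or the easier, weaker version noted there), multiply it over the classes, and then compare relative entropy with squared error. Our proof works with squared error throughout. It uses no normal approximation, no entropy estimate, and no information about the joint law of the test and the estimate.

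## 6 CONCLUSION

We have proved the two theorems of Grove and Koller for all fixed probabilities, every $d>1$, and every growth exponent $c>0$. A single sum of squared sampling errors is small except with probability $o(1/N)$, and when it is small the test decides correctly. Because the estimates are bounded, reusing the data then changes the mean and variance by only $o(1/N)$.

## References

[Agrawal, 2020] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66, 2020. arXiv:1904.02291.

[Ahmed, 1991] S. E. Ahmed. To pool or not to pool: the discrete data. *Statistics & Probability Letters*, 11, 1991.

[Ali and Saleh, 1991] A. M. Ali and A. K. Md. E. Saleh. Asymptotic theory for simultaneous estimation of binomial means. *Statistica Sinica*, 1:271–294, 1991.

[Bancroft, 1944] T. A. Bancroft. On biases in estimation due to the use of preliminary tests of significance. *Annals of Mathematical Statistics*, 15:190–204, 1944.

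[Chernoff, 1952] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

[Cramér, 1946] H. Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

[Csiszár, 1998] I. Csiszár. The method of types. *IEEE Transactions on Information Theory*, 44:2505–2523, 1998.

[Fang et al., 2021] X. Fang, S.-H. Liu, and Q.-M. Shao. Cramér-type moderate deviation for quadratic forms with a fast rate. arXiv:2111.00679, 2021.

[Grove and Koller, 1991] A. J. Grove and D. Koller. Probability estimation in face of irrelevant information. In *Proceedings of the Seventh Conference on Uncertainty in Artificial Intelligence*, 1991. arXiv:1303.5719.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

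[Kallenberg, 1985] W. C. M. Kallenberg. On moderate and large deviations in multinomial distributions. *Annals of Statistics*, 13:1554–1580, 1985.

[Leeb and Pötscher, 2008] H. Leeb and B. M. Pötscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142:201–211, 2008.

[Martín and Pardo, 2012] N. Martín and L. Pardo. Preliminary test estimators and phi-divergence measures in pooling binomial data. *Pakistan Journal of Statistics and Operation Research*, 8:331–343, 2012.

[Mosteller, 1948] F. Mosteller. On pooling data. *Journal of the American Statistical Association*, 43:231–242, 1948.

[Pötscher, 1991] B. M. Pötscher. Effects of model selection on inference. *Econometric Theory*, 7:163–185, 1991.

[Wang and Lin, 2026] R. Wang and X. Lin. Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981, 2026.
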